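# An Order-preserving Extension of the Positive-part Rule for a Normal Mean Matrix, Optimal among Pointwise Rules Free of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsukuma and Kubokawa proved that shrinkage estimators of an $m\times p$ normal mean matrix, built from the Moore-Penrose inverse of a Wishart matrix with $n$ degrees of freedom, are improved under invariant quadratic loss by taking positive parts. This paper studies how far that result can be extended by pointwise rules, which modify the multipliers $\psi_i$ using only their values and the observed roots $f_1>\cdots>f_\ell$. We assume $\psi_i<1+1/f_i$, which covers every estimator in their class that shrinks.

For all $m$, $n$ and $p$, such an estimator with finite risk is inadmissible unless the quantities $\psi_i\sqrt{f_i}/\sqrt{1+(1-\psi_i)f_i}$ are almost surely nonnegative and nonincreasing in $i$. An explicit pooling rule gives the improvement. The condition is sharp: a pointwise rule that does not depend on $n$, and never increases the risk for $n\ge p$, must leave multipliers satisfying it unchanged almost everywhere. For each fixed $(m,n,p)$, no pointwise rule that never increases the risk can alter the positive-part Efron-Morris type estimators. When $\ell\ge2$, sorting and ordinary isotonic regression can increase the risk.

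*AMS 2010 subject classifications:* Primary 62C15; secondary 62H12.

*Key words and phrases:* Conditional risk, inadmissibility, invariant loss, isotonic regression, matrix mean, positive-part rule, singular Wishart distribution.

## 1 Introduction

Taking the positive part is the simplest repair of a shrinkage estimator. It requires neither smoothness of the estimator nor knowledge of the sample size. An estimator of a mean matrix has several multipliers, so one may ask whether a negative sign is the only defect that can be repaired in this way.

Let the rows of $X$ ($m\times p$) and $Y$ ($n\times p$) be independent, with
$$X_i\sim\mathcal N_p(\theta_i,\Sigma),\qquad Y_j\sim\mathcal N_p(0,\Sigma).$$
Both $\Theta=(\theta_1,\dots,\theta_m)^t$ and $\Sigma>0$ are unknown, and an estimator $\delta$ incurs the loss $\operatorname{tr}(\delta-\Theta)\Sigma^{-1}(\delta-\Theta)^t$. Put $S=Y^tY$ and $\ell=m\wedge n\wedge p$. With $S^+$ the Moore-Penrose inverse, write
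$$XS^+X^t=RFR^t,\qquad R^tR=I_\ell,\qquad F=\operatorname{diag}(f_1,\dots,f_\ell),\quad f_1>\cdots>f_\ell>0.$$
Building on Efron and Morris (1972), Konno (1991) and Chételat and Wells (2012), Tsukuma and Kubokawa (2014) introduced the class
$$\delta_\psi=X(I_p-SS^+)+R\Psi R^tXSS^+,\qquad \Psi=\operatorname{diag}(\psi_1(F),\dots,\psi_\ell(F)).\tag{1.1}$$
Their Theorem 5.1 says that replacing each $\psi_i$ by $\max(\psi_i,0)$ is an improvement for all $m$, $n$ and $p$. The case $n\ge p$ is due to Tsukuma (2010).

More is known when $\Sigma$ is given. Tsukuma (2008) showed that the shrunken singular values should also keep the order of the sample singular values. Earlier, Sheena and Takemura (1992) had improved covariance estimators by sorting and by isotonic regression. We know of no corresponding theorem for a mean matrix with unknown $\Sigma$, even for $n\ge p$. The obvious analogue is to sort or isotonize the numbers $\psi_i\sqrt{f_i}$, and we show that it fails.

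The quantities that should be ordered turn out to be
$$s_i=\frac{\psi_i\sqrt{f_i}}{\sqrt{1+(1-\psi_i)f_i}},\tag{1.2}$$
which are defined when $\psi_i<1+1/f_i$. For such multipliers we construct a rule that enforces $s_1\ge\cdots\ge s_\ell\ge0$ and never increases the risk, in any dimension. We then prove that no pointwise rule free of $n$ can enforce anything more without sometimes increasing the risk. For rules tailored to one triple $(m,n,p)$, we prove the same impossibility on a smaller set of multipliers, which contains those of the positive-part Efron-Morris type estimators.

Improving an estimator conditionally on an invariant statistic is an idea of Stein (1964) and Brewster and Zidek (1974). The main new step here is a sharp inequality for the coefficients of the conditional risk given $F$.

Section 2 gives the conditional risk and this inequality. Section 3 constructs the rule and applies it to the Stein type estimators. Section 4 contains the impossibility results and the counterexample. The theorems are proved in Section 5.

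## 2 A Conditional Expression of the Risk Functions

We use the notation
$$q=n\wedge p,\qquad N=m+(n\vee p),\qquad x_i=\frac{f_i}{1+f_i},\qquad \rho_i=\sqrt{x_i}.$$
The function $\psi$ in (1.1) need only be Borel measurable. We write $L(\psi)$ and $\mathrm{Risk}(\psi)$ for the loss and risk of $\delta_\psi$. "Almost every $F$" refers to Lebesgue measure.

Let $\mathcal A(F)=\{\psi\in\mathbb R^\ell: x_i\psi_i<1\text{ for all }i\}$. This set contains every $\psi$ whose components are at most one. On $\mathcal A(F)$ we have $s_i=\rho_i\psi_i/\sqrt{1-x_i\psi_i}$, which is strictly increasing in $\psi_i$. Define
$$\mathcal C(F)=\{\psi\in\mathcal A(F):s_1\ge\cdots\ge s_\ell\ge0\},$$
and call its members *order-preserving*. The following proposition interprets the $s_i^2$, up to scale, as estimated eigenvalues of the noncentrality matrix $\Theta\Sigma^{-1}\Theta^t$.

**Proposition 2.1** *Let $\psi\in\mathcal A(F)$ and $\widehat S=S+SS^+X^t(X-\delta_\psi)$. Then $\delta_\psi\widehat S^+\delta_\psi^t=R\operatorname{diag}(s_1^2,\dots,s_\ell^2)R^t$.*

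**Proof.** Let the columns of $H$ be an orthonormal basis of the row space of $Y$, and put $W=H^tSH$. Then $XHW^{-1/2}=RF^{1/2}V^t$ with $V^tV=I_\ell$. The claim follows from
$$\widehat S=HW^{1/2}\{I_q+VF(I_\ell-\Psi)V^t\}W^{1/2}H^t,\qquad \delta_\psi H=R\Psi F^{1/2}V^tW^{1/2}.\qquad\square$$

For $\kappa\in[0,\infty)^\ell$, put
$$Q(\psi,\kappa)=\sum_{i=1}^\ell\{x_i(1+\kappa_i)\psi_i^2-2\kappa_i\psi_i\}.$$

**Theorem 2.1** *For all $m,n,p$ and $(\Theta,\Sigma)$, the matrix $F$ has a positive density. There is a continuous function $\kappa(F)=\kappa(F;\Theta,\Sigma)$, with values in $[0,\infty)^\ell$, such that for every $\psi$*
$$E[L(\psi)\mid F]=E[L(0)\mid F]+N\,Q(\psi(F),\kappa(F)).$$

Here $\delta_0=X(I_p-SS^+)$ has finite risk. Two features of $Q$ will be used repeatedly. First, it is affine in $\kappa$. Second,
$$Q(\psi,\kappa)=\|\psi-\psi^\kappa\|_\kappa^2-\|\psi^\kappa\|_\kappa^2,\qquad \psi_i^\kappa=\frac{\kappa_i}{x_i(1+\kappa_i)},\qquad \|a\|_\kappa^2=\sum_i x_i(1+\kappa_i)a_i^2.\tag{2.1}$$

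The map $\kappa\mapsto\psi^\kappa$ is a bijection from $[0,\infty)^\ell$ onto the nonnegative part of $\mathcal A(F)$. Under it,
$$s_i^2=\frac{\zeta(\kappa_i)}{x_i},\qquad \frac{\psi_i}{1-x_i\psi_i}=\frac{\kappa_i}{x_i},\qquad 1+\kappa_i=\frac1{1-x_i\psi_i}=w(\rho_is_i),\tag{2.2}$$
where
$$\zeta(z)=\frac{z^2}{1+z},\qquad w(t)=\Big(\frac{t+\sqrt{t^2+4}}2\Big)^2.$$
Note that $w(-t)=1/w(t)$ and $w(t)^{1/2}-w(t)^{-1/2}=t$. Thus $\mathcal C(F)$ corresponds to the first of the two sets
$$\mathcal K(F)=\Big\{\kappa\ge0:\frac{\zeta(\kappa_1)}{x_1}\ge\cdots\ge\frac{\zeta(\kappa_\ell)}{x_\ell}\Big\},\qquad \mathcal K_0(F)=\Big\{\kappa\ge0:\frac{\kappa_1}{x_1}\ge\cdots\ge\frac{\kappa_\ell}{x_\ell}\Big\}.$$

The positive-part theorem uses only $\kappa_i\ge0$. The next result describes the range of $\kappa$ more precisely. For $u_1\ge\cdots\ge u_\ell\ge0$, let $\Theta_u$ be the $m\times p$ matrix with $(i,i)$ entry $u_i$ and zeros elsewhere.

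**Theorem 2.2**

*(i) The set $\mathcal K(F)$ is closed and convex. It contains $\kappa(F;\Theta,\Sigma)$ for all $m,n,p$ and $(\Theta,\Sigma)$.*

*(ii) Fix $m$ and $p$, and let $n\to\infty$. For every $F$ and $u$,*
$$\kappa_i(F;\sqrt N\,\Theta_u,I_p)\to w(\rho_iu_i)-1.$$
*As $u$ varies, these limits fill $\mathcal K(F)$.*

*(iii) For each $(m,n,p)$ there is a countable set $\mathcal P$ of parameters such that, for every $F$, the closed convex hull of $\{\kappa(F;\Theta,\Sigma):(\Theta,\Sigma)\in\mathcal P\}$ contains $\mathcal K_0(F)$.*

## 3 An Order-preserving Rule

Given $F$ and $\psi\in\mathcal A(F)$, let $u^*$ minimize
$$\sum_{i=1}^\ell\frac1{x_i}\big\{(1-x_i\psi_i)^2\,w(\rho_iu_i)+w(-\rho_iu_i)\big\}\quad\text{subject to}\quad u_1\ge\cdots\ge u_\ell\ge0,\tag{3.1}$$
and define
$$\psi_i^*=\frac{1-w(-\rho_iu_i^*)}{x_i}.\tag{3.2}$$
The function $w$ is strictly convex. Hence the $i$-th summand in (3.1) is strictly convex and tends to infinity in both directions. Its unconstrained minimum is at $u_i=s_i$. It follows that $u^*$ exists, is unique, and depends continuously on $(F,\psi)$.

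The values (1.2) of $\psi^*$ are the $u_i^*$. Therefore $\psi^*\in\mathcal C(F)$, and $\psi^*=\psi$ exactly when $\psi\in\mathcal C(F)$. For $\ell=1$, (3.2) is the positive-part rule.

The rule takes shrinkage estimators to shrinkage estimators. Indeed, $\psi_i\le1$ is equivalent to $s_i\le\sqrt{f_i}$. If this holds for all $i$, replacing $u_i$ by $u_i\wedge\sqrt{f_i}$ preserves the constraint and does not increase (3.1).

Problem (3.1) can be solved by pooling adjacent violators (Best, Chakravarti and Ubhaya, 2000). Start from $u_i=s_i$. Whenever two neighboring blocks are out of order, merge them and give them the common value that minimizes the sum of their terms. At the end, replace negative values by zero.

**Theorem 3.1** *Let $m,n,p$ be arbitrary. Suppose that $\psi(F)\in\mathcal A(F)$ for all $F$ and that $\delta_\psi$ has finite risk. Then*
$$\mathrm{Risk}(\psi)-\mathrm{Risk}(\psi^*)\ge N\,E[\Delta],\qquad \Delta=\sum_{i=1}^\ell\frac{f_i(\psi_i-\psi_i^*)^2}{1+(1-\psi_i^*)f_i}.$$
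*If $\psi(F)\notin\mathcal C(F)$ on a set of positive measure, then $\delta_{\psi^*}$ has strictly smaller risk than $\delta_\psi$ at every $(\Theta,\Sigma)$.*

**Example 3.1** Let $\ell\ge2$ and $|m-q|\ge2$. The positive-part Stein type and modified Stein type estimators of Tsukuma and Kubokawa (2014), $\delta_+^{ST}$ and $\delta_+^{mST}$, have
$$\psi_i=\max\Big(0,\,1-\frac{c_i}{f_i}-\frac d{\operatorname{tr}F}\Big),\qquad c_i=\frac{|m-q|-1+2\ell-2i}{|n-p|+1+2i},$$
with $d=0$ and $d>0$, respectively. Since $c_1>c_2$, at a boundary point where $f_1=f_2$ is large we have $0<\psi_1<\psi_2$, and so $s_1<s_2$. By continuity, $s_1<s_2$ on a nonempty open set of $F$. Hence (3.2) strictly improves both estimators at every parameter value. $\square$

## 4 Limits of Improvement by Pointwise Rules

A *pointwise rule* is a Borel map $T$ that assigns a vector $T(F,\psi)\in\mathbb R^\ell$ to each $F$ and $\psi\in\mathcal A(F)$. It acts on multiplier functions by $(T\psi)(F)=T(F,\psi(F))$. Throughout this section, multiplier functions satisfy $\psi(F)\in\mathcal A(F)$.

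We say that $T$ is *at least as good as* another rule $T_0$ at $(m,n,p)$ if $\mathrm{Risk}(T\psi)\le\mathrm{Risk}(T_0\psi)$ for all $\psi$ and $(\Theta,\Sigma)$. We call $T$ *safe* if it is at least as good as the identity rule. The positive-part rule and the rule $T^*$ defined by (3.2) are safe at every $(m,n,p)$, and neither formula involves $m$, $n$ or $p$.

**Theorem 4.1** *Fix $m$ and $p$, and let $\mathcal I$ be an infinite set of integers $n\ge p$.*

*(i) For each $n\in\mathcal I$, let $T_n$ be safe at $(m,n,p)$. Then, for every $\psi$, we have $(T_n\psi)(F)\to\psi(F)$ as $n\to\infty$ in $\mathcal I$, for almost every $F$ such that $\psi(F)\in\mathcal C(F)$. In particular, if $T_n=T$ does not depend on $n$, then $T\psi=\psi$ almost everywhere on that set.*

*(ii) If one rule $T$ is at least as good as $T^*$ for all $n\in\mathcal I$, then $T\psi=T^*\psi$ almost everywhere, for every $\psi$.*

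*(iii) For every $F$, $\psi\in\mathcal A(F)$ and $\psi'\in\mathbb R^\ell$,*
$$\limsup_{n\to\infty}\ \inf_{\Theta,\Sigma}\{Q(\psi,\kappa(F))-Q(\psi',\kappa(F))\}\le\Delta-\sum_{i=1}^\ell\frac{f_i(\psi_i'-\psi_i^*)^2}{1+(1-\psi_i^*)f_i}.$$

Part (i) and Theorem 3.1 show that the safe rules free of $n$ can repair exactly the violations of $s_1\ge\cdots\ge s_\ell\ge0$. By (iii), $\Delta$ is the largest conditional gain, divided by $N$, that can be guaranteed simultaneously for all $n$ and all parameters. Only $\psi^*$ guarantees it.

We next allow the rule to be designed for one triple $(m,n,p)$, including the case $p>n$. By (2.2), the multipliers corresponding to $\mathcal K_0(F)$ form the set
$$\mathcal C_0(F)=\{\psi\in\mathcal A(F):v_1\ge\cdots\ge v_\ell\ge0\},\qquad v_i=\frac{\psi_i}{1-x_i\psi_i}.$$

**Theorem 4.2** *Let $T$ be safe at a given $(m,n,p)$. For every $\psi$ and almost every $F$,*
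$$Q((T\psi)(F),\kappa)\le Q(\psi(F),\kappa)\quad\text{for all }\kappa\in\mathcal K_0(F).\tag{4.1}$$
*Consequently $T\psi=\psi$ almost everywhere on $\{F:\psi(F)\in\mathcal C_0(F)\}$.*

**Example 4.1** The quantity $v_i$ is nondecreasing in both $\psi_i$ and $x_i$. Hence $\mathcal C_0(F)$ contains every $\psi$ with $1\ge\psi_1\ge\cdots\ge\psi_\ell\ge0$. This includes
$$\psi_i=\max\Big(0,\,1-\frac c{f_i}-\frac d{\operatorname{tr}F}\Big),\qquad c,d\ge0.$$
So no safe rule, in any dimension, changes the positive-part Efron-Morris type estimator or its modified version. Of the four positive-part estimators compared by Tsukuma and Kubokawa (2014), exactly the two in Example 3.1 can be improved by a safe rule when $\ell\ge2$ and $|m-q|\ge2$. $\square$

**Example 4.2** Let $\ell\ge2$. Take $\kappa=t(x_1,x_2,0,\dots,0)$ in (4.1) and let $t\to\infty$. This shows that a safe rule cannot increase
$$(1-x_1\psi_1)^2+(1-x_2\psi_2)^2\tag{4.2}$$
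on a set of positive measure. Now let $\psi\equiv(0,1,0,\dots,0)$, and consider any $F$ with $(f_1,f_2)=(9,1)$.

| Rule | $(\psi_1,\psi_2)$ | Value of (4.2) |
|---|---|---|
| No change | $(0,\,1)$ | $1.25$ |
| Sorting the $\psi_i\sqrt{f_i}$ | $(1/3,\,0)$ | $1.49$ |
| Ordinary isotonic regression of the $\psi_i\sqrt{f_i}$ | $(1/6,\,1/2)$ | $1.285$ |

Both increases persist in a neighborhood of $F$. Therefore neither rule is safe at any $(m,n,p)$ with $\ell\ge2$. $\square$

For a single triple, the multipliers that no safe rule can change lie between $\mathcal C_0(F)$ and $\mathcal C(F)$. The two sets coincide for $\ell=1$. For $\ell\ge2$ we do not determine the exact set, although the two ordered quantities are close for large $f_i$ and $\psi_i$ near one, because $s_i^2=x_i\psi_iv_i$.

These theorems do not assert admissibility. Improvements that use the form of the whole function $\psi$, such as that of Shao and Strawderman (1994), fall outside their scope.

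## 5 Proofs

### 5.1 Proof of Theorem 2.1

We first show that the singular problem is a mixture of nonsingular problems with $n$ and $p$ interchanged. The conditional normal law used below also appears in the proof of Lemma 6.8 of Tsukuma and Kubokawa (2014). For matrices, $\|\cdot\|$ denotes the Frobenius norm.

**Lemma 5.1** *There are random matrices $\Xi,\widetilde X$ of size $m\times q$ and $\widetilde S$ of size $q\times q$ with the following properties. Given $\Xi$, the matrix $\widetilde X-\Xi$ has independent standard normal entries and is independent of $\widetilde S\sim\mathcal W_q(n\vee p,I_q)$. Moreover,*
$$XS^+X^t=\widetilde X\widetilde S^{-1}\widetilde X^t,\qquad L(\psi)-L(0)=\|R\Psi R^t\widetilde X-\Xi\|^2-\|\Xi\|^2.$$

**Proof.** For $n\ge p$, take $\Xi=\Theta\Sigma^{-1/2}$, $\widetilde X=X\Sigma^{-1/2}$ and $\widetilde S=\Sigma^{-1/2}S\Sigma^{-1/2}$.

Let $p>n$, and let $\mathcal H$ be the row space of $Y$. Choose an orthogonal matrix $[H,H_0]$, as a measurable function of $\mathcal H$ alone, such that the $n$ columns of $H$ span $\mathcal H$. Write $Y=AH^t$ and $\Omega=(H^t\Sigma^{-1}H)^{-1}$.

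The linear Blaschke-Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) states that $dY$ is a constant multiple of $|\det A|^{p-n}\,dA\,d\mathcal H$, where $d\mathcal H$ is the invariant measure on subspaces. So, given $\mathcal H$, the density of $A$ is proportional to
$$|\det A|^{p-n}\exp(-\tfrac12\operatorname{tr}A\Omega^{-1}A^t).$$
Consequently $H^tSH=A^tA$ is conditionally $\mathcal W_n(p,\Omega)$.

Put $X_0=XH_0$ and $\Xi=(\Theta-X_0H_0^t)\Sigma^{-1}H\Omega^{1/2}$. Completing the square gives, for any $m\times n$ matrix $Z$,
$$\|(X_0H_0^t+ZH^t-\Theta)\Sigma^{-1/2}\|^2=\|Z\Omega^{-1/2}-\Xi\|^2+C(\mathcal H,X_0),\tag{5.1}$$
where the last term is free of $Z$. Define $\widetilde X=XH\Omega^{-1/2}$ and $\widetilde S=\Omega^{-1/2}H^tSH\Omega^{-1/2}$.

Since $X$ and $Y$ are independent, (5.1) with $Z=XH$ gives the asserted law conditionally on $(\mathcal H,X_0)$, and hence conditionally on $\Xi$. The first identity follows from $S^+=H(H^tSH)^{-1}H^t$. The second follows by taking $Z=R\Psi R^tXH$ and $Z=0$ in (5.1). $\square$

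Let $\mu$ be the probability measure on $\mathbb R$ with density proportional to $|\beta|^{N-1}e^{-\beta^2/2}$. Put
$$g(t)=\int e^{t\beta}\mu(d\beta),\qquad h=g'/g,\qquad k(t)=th(t)/N.$$
Integrating the derivative of $\beta|\beta|^{N-1}e^{t\beta-\beta^2/2}$ with respect to $\beta$ gives
$$g''=Ng+tg'.\tag{5.2}$$
The function $h$ is odd, and $h'>0$ because $h'$ is a variance. Thus $k$ is even, nonnegative and increasing in $|t|$.

**Proof of Theorem 2.1.** Consider first the model of Lemma 5.1 with $\Xi=0$. Regard $\widetilde X$ as the top block of an $N\times q$ standard normal matrix with Gram matrix $G=\widetilde X^t\widetilde X+\widetilde S$. By the polar decomposition, $G\sim\mathcal W_q(N,I_q)$ is independent of $\widetilde XG^{-1/2}$. The law of the latter matrix is invariant under left and right orthogonal transformations. Also,
$$\widetilde XG^{-1}\widetilde X^t=I_m-(I_m+\widetilde X\widetilde S^{-1}\widetilde X^t)^{-1}=R\operatorname{diag}(x_1,\dots,x_\ell)R^t.$$

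We may therefore construct the data as
$$\widetilde X=\sum_{i=1}^\ell\rho_ir_ib_i^t,\qquad \widetilde S=B^tB-\widetilde X^t\widetilde X$$
from three independent objects:

- The vector $\rho$ has a smooth positive density $p_0$ on $\mathbb U=\{1>\rho_1>\cdots>\rho_\ell>0\}$. Indeed, the density of the $x_i$ is proportional to $\prod_ix_i^{(|m-q|-1)/2}(1-x_i)^{(|n-p|-1)/2}\prod_{i<j}(x_i-x_j)$; see Muirhead (1982, Section 10.4).
- The matrix $R=(r_1,\dots,r_\ell)$ is a uniformly distributed orthonormal frame.
- The $q\times q$ matrix $B$, with rows $b_i^t$, is $G^{1/2}$ multiplied on the left by an independent Haar orthogonal matrix. Its density is proportional to $|\det B|^{N-q}e^{-\|B\|^2/2}$.

Use polar coordinates in each row of $B$, with independent random signs, to write $b_i=\beta_ie_i$ with $\|e_i\|=1$. The $\beta_i$ are independent with law $\mu$. They are independent of the $e_i$, and the $e_i$ are exchangeable.

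For general $\Xi$, put $\alpha_i=r_i^t\Xi e_i$. The likelihood ratio with respect to $\Xi=0$ is $\exp(\sum_i\rho_i\alpha_i\beta_i-\|\Xi\|^2/2)$, and
$$L(\psi)-L(0)=\sum_{i=1}^\ell(x_i\psi_i^2\beta_i^2-2\psi_i\rho_i\alpha_i\beta_i).\tag{5.3}$$
Weight the construction by this likelihood ratio and average over $\Xi$. The joint law of $(\rho,\alpha,\beta)$ becomes
$$p_0(\rho)\,d\rho\;\pi(d\alpha)\prod_{i=1}^\ell e^{\rho_i\alpha_i\beta_i}\mu(d\beta_i).\tag{5.4}$$
Here $\pi(\cdot)=E[e^{-\|\Xi\|^2/2}1\{\alpha\in\cdot\}]$, computed with $\Xi$ independent of the $r_i$ and $e_i$ constructed above.

The measure $\pi$ is invariant under permutations of the coordinates. Since $\sum_i\alpha_i^2\le\|\Xi\|^2$, it satisfies $\int e^{\|\alpha\|^2/2}\,d\pi\le1$. The function $g$ and each of its derivatives are bounded by a polynomial in $|t|$ times $e^{t^2/2}$. Hence
$$M(\rho)=\int\prod_{i=1}^\ell g(\rho_i\alpha_i)\,\pi(d\alpha)$$
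is finite, positive and smooth on $\mathbb U$. Being a Laplace transform, it is log-convex, and so convex. The density of $\rho$ is $p_0M>0$.

By (5.2) and (5.4),
$$E[\rho_i\alpha_i\beta_i\mid\rho,\alpha]=Nk(\rho_i\alpha_i),\qquad E[\beta_i^2\mid\rho,\alpha]=N\{1+k(\rho_i\alpha_i)\}.$$
Substitution in (5.3) proves the theorem, with
$$\kappa_i(F)=E[k(\rho_i\alpha_i)\mid\rho]=\frac{\rho_i}N\frac{\partial}{\partial\rho_i}\log M(\rho).\qquad\square\tag{5.5}$$

### 5.2 Proof of Theorem 2.2

**Lemma 5.2** *The function $\zeta(k(t))/t^2$ is increasing on $(0,\infty)$.*

**Proof.** This function equals $J/N$, where $J=h^2/(N+th)$. We have
$$J'=\frac{hP}{(N+th)^2},\qquad P=h'(2N+th)-h^2.$$
By (5.2), $h'=N+th-h^2$, and so $h''=h+(t-2h)h'$. It follows that
$$\begin{aligned}P'&=h(2N+th)+(t-2h)(P+h^2)-hh'+t(h')^2\\&=(t-2h)P+hh'+t(h')^2.\end{aligned}$$
Thus $P'\ge(t-2h)P$ for $t\ge0$. Since $P(0)=2N^2$, the function $P$ stays positive. $\square$

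**Lemma 5.3** *For $0<\gamma<1$, define $\Gamma_\gamma:[0,\infty)\to[0,\infty)$ by $\zeta(\Gamma_\gamma(z))=\gamma\zeta(z)$. Then $\Gamma_\gamma$ is continuous and concave.*

**Proof.** The map $\zeta$ is an increasing homeomorphism of $[0,\infty)$, so $\Gamma=\Gamma_\gamma$ is continuous and $\Gamma(z)\le z$. For $z>0$, let
$$\eta(z)=\frac{\zeta(z)}{\zeta'(z)}=z-1+\frac2{z+2}.$$
Logarithmic differentiation gives $\Gamma'=\eta(\Gamma)/\eta(z)$. Since $\eta'$ is increasing,
$$\Gamma''=\frac{\eta(\Gamma)}{\eta(z)^2}\{\eta'(\Gamma)-\eta'(z)\}\le0.\qquad\square$$

We also use two facts about finite convex functions on an open convex set (Rockafellar, 1970, Theorems 10.9 and 25.7). A pointwise bounded sequence has a locally uniformly convergent subsequence. If differentiable convex functions converge pointwise to a differentiable function, then their gradients converge.

**Proof of (i).** Within the nonnegative orthant, $\mathcal K(F)$ is defined by the inequalities
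$$\kappa_j\le\Gamma_{x_j/x_i}(\kappa_i),\qquad i<j.$$
It is therefore closed and convex by Lemma 5.3.

Fix $\rho$ and $i<j$. Let $E_\rho$ denote expectation under $M(\rho)^{-1}\prod_lg(\rho_l\alpha_l)\pi(d\alpha)$, which is the conditional law of $\alpha$. The ratio $g(\rho_ia)/g(\rho_ja)$ is even in $a$. It increases with $|a|$, because its logarithmic derivative at $a>0$ is $N\{k(\rho_ia)-k(\rho_ja)\}/a$.

Interchanging $\alpha_i$ and $\alpha_j$ leaves $\pi$ unchanged, so
$$\begin{aligned}&2M(\rho)\,E_\rho[k(\rho_j\alpha_i)-k(\rho_j\alpha_j)]\\&\quad=\int\{k(\rho_j\alpha_i)-k(\rho_j\alpha_j)\}\{g(\rho_i\alpha_i)g(\rho_j\alpha_j)-g(\rho_i\alpha_j)g(\rho_j\alpha_i)\}\prod_{l\ne i,j}g(\rho_l\alpha_l)\,d\pi.\end{aligned}$$
Both expressions in braces have the sign of $|\alpha_i|-|\alpha_j|$. Hence the integral is nonnegative.

Let $\Gamma=\Gamma_{x_j/x_i}$. Lemma 5.2 gives $k(\rho_ja)\le\Gamma(k(\rho_ia))$ for all real $a$. Combining these facts with Jensen's inequality, we obtain
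$$\kappa_j=E_\rho k(\rho_j\alpha_j)\le E_\rho k(\rho_j\alpha_i)\le E_\rho\Gamma(k(\rho_i\alpha_i))\le\Gamma(\kappa_i).\qquad\square$$

**Proof of (ii).** For $n\ge p$ we have $q=p$ and $\Xi=\sqrt N\,\Theta_u$. Put
$$a_\rho(R,B)=\sum_{i=1}^\ell\rho_ir_i^t\Theta_ub_i-\tfrac12\|B\|^2.$$
After $B$ is rescaled by $\sqrt N$, the function $M(\rho)$ equals a factor free of $\rho$ times
$$I_N(\rho)=\iint\big(e^{a_\rho}|\det B|\big)^{N-q}\,e^{qa_\rho}\,dB\,dR.$$
The measure $e^{qa_\rho}dB\,dR$ is finite and has full support, and $e^{a_\rho}|\det B|$ is bounded and continuous. The convergence of $L^r$ norms to the supremum norm therefore gives
$$N^{-1}\log I_N(\rho)\to\max_{R,B}\{a_\rho+\log|\det B|\}.$$

Let $\sigma_1\ge\cdots\ge\sigma_q$ be the singular values of $B$. Put $t_i=\rho_iu_i$ for $i\le\ell$ and $t_i=0$ otherwise. By Fan (1951), the trace of a product of matrices is at most the sum of the products of their decreasingly ordered singular values. Hence
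$$a_\rho(R,B)\le\sum_{i=1}^q(t_i\sigma_i-\sigma_i^2/2),\tag{5.6}$$
with equality for $R=(I_\ell,0)^t$ and $B=\operatorname{diag}(\sigma_1,\dots,\sigma_q)$.

Let $\chi(t)=\max_{\sigma>0}(t\sigma-\sigma^2/2+\log\sigma)$. The maximizer is $\sqrt{w(t)}$, which increases with $t$, and $\chi'(t)=\sqrt{w(t)}$. So the limit above is $\sum_i\chi(t_i)$.

Each $\log I_N$ is convex on $\mathbb U$, so the gradients converge too. By (5.5),
$$\kappa_i\to t_i\sqrt{w(t_i)}=w(t_i)-1.$$
The last assertion follows from (2.2). $\square$

**Proof of (iii).** For $(\Theta,\Sigma)=(0,I_p)$ we have $\Xi=0$ and $\kappa=0$. The cone $\mathcal K_0(F)$ is generated by the vectors $x^{(j)}=(x_1,\dots,x_j,0,\dots,0)$, $1\le j\le\ell$. It therefore suffices to find, for each $j$, points $z_\lambda$ in the closed convex hull such that
$$Nz_\lambda/\lambda\to x^{(j)}\quad\text{as }\lambda\to\infty.\tag{5.7}$$
Indeed, convex combinations of $0$ and $z_\lambda$ then approach every point on the ray through $x^{(j)}$.

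*The case $n\ge p$.* Let $u$ consist of $j$ ones followed by zeros. Take $\Sigma=I_p$ and $\Theta=\sqrt\lambda\,\Theta_u$ for $\lambda=1,2,\dots$. After $B$ is rescaled by $\sqrt\lambda$, the function $M$ is proportional to $\iint e^{\lambda a_\rho}|\det B|^{N-q}dB\,dR$. As in (ii), the logarithm of this integral divided by $\lambda$ tends to $\max a_\rho$. By (5.6), this maximum is $\sum_{i\le j}\rho_i^2/2$. Convergence of the gradients gives (5.7) with $z_\lambda=\kappa(F;\Theta,I_p)$.

*The case $p>n$.* Let $\Theta'$ be one of the $m\times n$ matrices just used for the model $(m,n,n)$. Denote the functions $p_0$ and $M$ of that model, at $(\Theta',I_n)$, by $\bar p_0$ and $\bar M$. Take
$$\Theta=(\Theta',0),\qquad \Sigma_\varepsilon=\operatorname{diag}(I_n,\varepsilon^2I_{p-n}),\qquad \varepsilon=1,\tfrac12,\tfrac13,\dots,$$
and let $M_\varepsilon$ be the corresponding function $M$.

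Write $X=(X',\varepsilon X'')$ and $Y=(Y',\varepsilon Y'')$, where the four blocks do not depend on $\varepsilon$. Almost surely,
$$XS^+X^t=XY^t(YY^t)^{-2}YX^t\to X'(Y'^tY')^{-1}X'^t.$$
Hence $\int\varphi M_\varepsilon\,d\rho\to\int\varphi\,\bar M\bar p_0/p_0\,d\rho$ for every continuous $\varphi$ with compact support in $\mathbb U$.

The value of a convex function at the center of a ball is at most its average over the ball. So the nonnegative convex functions $M_\varepsilon$ are pointwise bounded. Every locally uniform subsequential limit must equal the smooth positive function $\bar M\bar p_0/p_0$. Thus $M_\varepsilon$ and its gradient converge, and
$$N\kappa_i(F;\Theta,\Sigma_\varepsilon)\to\rho_i\frac{\partial}{\partial\rho_i}\log\bar M+\rho_i\frac{\partial}{\partial\rho_i}\log\frac{\bar p_0}{p_0}.$$
Define $Nz_\lambda$ to be this limit. Its last term does not depend on $\lambda$, so (5.7) follows from the first case.

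Only countably many parameters were used, and none of them depends on $F$. $\square$

### 5.3 Proof of Theorem 3.1

The argument is a projection of the kind used for proper scoring rules by Predd et al. (2009). Fix $F$, put $y_i=1-x_i\psi_i$, and define
$$D(\kappa)=\|\psi-\psi^\kappa\|_\kappa^2=\sum_{i=1}^\ell\frac1{x_i}\Big\{y_i^2(1+\kappa_i)-2y_i+\frac1{1+\kappa_i}\Big\}.$$
Under the substitution $1+\kappa_i=w(\rho_iu_i)$, problem (3.1) is the minimization of $D$ over $\mathcal K(F)$. Let $\kappa^*$ be the minimizer. Then $\psi^*=\psi^{\kappa^*}$, and (2.2) gives
$$x_i(1+\kappa_i^*)=\frac{f_i}{1+(1-\psi_i^*)f_i},\qquad D(\kappa^*)=\Delta.\tag{5.8}$$

The difference $Q(\psi,\kappa)-Q(\psi^*,\kappa)$ is affine in $\kappa$. By (2.1), its value at $\kappa^*$ is $\Delta$. Its coefficient of $\kappa_i$ is
$$\frac{(1-x_i\psi_i)^2-(1-x_i\psi_i^*)^2}{x_i}=\frac{y_i^2-(1+\kappa_i^*)^{-2}}{x_i}=\frac{\partial D}{\partial\kappa_i}(\kappa^*).$$
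Since $\mathcal K(F)$ is convex, the first-order condition at $\kappa^*$ yields
$$Q(\psi,\kappa)-Q(\psi^*,\kappa)=\Delta+\nabla D(\kappa^*)^t(\kappa-\kappa^*)\ge\Delta\qquad\text{for all }\kappa\in\mathcal K(F).$$
By Theorem 2.2(i), this applies to $\kappa(F;\Theta,\Sigma)$. Taking expectations in Theorem 2.1 proves the risk inequality.

Finally, $\Delta>0$ exactly when $\psi\notin\mathcal C(F)$, and $F$ has a positive density at every parameter. This gives the strict improvement. $\square$

### 5.4 Proofs of Theorems 4.1 and 4.2

The next lemma turns a comparison of rules into a comparison of conditional risks.

**Lemma 5.4** *Let $T_0$ be the identity rule or $T^*$, and suppose that $T$ is at least as good as $T_0$ at $(m,n,p)$. For each $\psi$ and $(\Theta,\Sigma)$, we have $Q(T\psi,\kappa(F))\le Q(T_0\psi,\kappa(F))$ for almost every $F$.*

**Proof.** For $l=1,2,\dots$, let
$$\mathcal E_l=\{F:Q(T_0\psi,\kappa(F))<Q(T\psi,\kappa(F)),\ \ Q(T_0\psi,\kappa(F))\le l\}.$$
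Define $\widetilde\psi=\psi$ on $\mathcal E_l$ and $\widetilde\psi(F)=\psi^{\kappa(F)}$ elsewhere.

The vector $\psi^{\kappa(F)}$ minimizes $Q(\cdot,\kappa(F))$, and the minimum is nonpositive. It is fixed by $T_0$ because of Theorem 2.2(i). Consequently
$$\mathrm{Risk}(T_0\widetilde\psi)\le\mathrm{Risk}(0)+Nl<\infty.$$
Also $Q(T\widetilde\psi,\kappa(F))\ge Q(T_0\widetilde\psi,\kappa(F))$ everywhere, with strict inequality on $\mathcal E_l$. By Theorem 2.1, the hypothesis forces every $\mathcal E_l$ to have measure zero. $\square$

**Proof of Theorem 4.1.** We prove (i) and (ii) together. For (i), let $T_0$ be the identity. For (ii), let $T_0=T^*$ and $T_n=T$.

Apply Lemma 5.4 to all $n\in\mathcal I$ and all parameters $(\sqrt N\,\Theta_u,I_p)$ with rational $u$. Outside one null set of $F$, (2.1) and the triangle inequality give, for all these parameters,
$$\|T_n\psi-T_0\psi\|_0\le\|T_n\psi-T_0\psi\|_\kappa\le2\|T_0\psi-\psi^\kappa\|_\kappa,\qquad \kappa=\kappa(F;\sqrt N\,\Theta_u,I_p).$$
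Fix such an $F$ with $(T_0\psi)(F)\in\mathcal C(F)$. In case (ii) this condition is automatic. Theorem 2.2(ii) gives
$$\limsup_{n\in\mathcal I}\|T_n\psi-T_0\psi\|_0\le2\|T_0\psi-\psi^{\bar\kappa}\|_{\bar\kappa},\qquad \bar\kappa_i=w(\rho_iu_i)-1.$$
Let $u$ tend, through nonnegative ordered rational vectors, to the values (1.2) of $(T_0\psi)(F)$. By (2.2) the right side tends to zero. This proves (i) and (ii).

For (iii), take $u=u^*$ in Theorem 2.2(ii), so that $\kappa(F)\to\kappa^*$. By (2.1),
$$Q(\psi,\kappa^*)-Q(\psi',\kappa^*)=\Delta-\|\psi'-\psi^*\|_{\kappa^*}^2,$$
and (5.8) gives the stated form. $\square$

**Proof of Theorem 4.2.** Apply Lemma 5.4, with $T_0$ the identity, to the countable set $\mathcal P$ of Theorem 2.2(iii). For almost every $F$, the affine inequality $Q(T\psi,\kappa)\le Q(\psi,\kappa)$ holds at all the points $\kappa(F;\Theta,\Sigma)$ with $(\Theta,\Sigma)\in\mathcal P$. It extends to their closed convex hull, which proves (4.1).

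If $\psi(F)\in\mathcal C_0(F)$, then $\psi(F)=\psi^\kappa$ for some $\kappa\in\mathcal K_0(F)$. This vector is the unique minimizer of $Q(\cdot,\kappa)$, so (4.1) forces $(T\psi)(F)=\psi(F)$. $\square$
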